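# Group Size and Majority Collapse in Explanation-Guided LLM-Judges

Claude

*Autonomous unpublished manuscript*

## Abstract

Explanation-guided judges reward an explainer when a rating model finds the observed human rating likely, and then average the predictions obtained from several explanations. We ask whether this average recovers the human rating distribution when the explainer is trained with GRPO. We answer at equilibrium, for an explainer that can elicit any prediction. If one rating has a strict majority, every group size erases all other ratings. Below one half, groups of two recover the human distribution exactly, because training is then a Colonel Blotto game. No other group size has this property: for groups of size $G\ge3$, the prediction collapses onto the leading rating as its share approaches one half, uniformly in $G$. When all shares are below one half, the variance across explanations has exact order $1/G$, and in large groups it comes from a few outliers. Finally, rank advantages with label smoothing recover every rating distribution at every group size, with a finite-time guarantee.

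## 1 Introduction

Human raters disagree, so an automated judge has a distribution of ratings to predict. Exp-Eval (Ghari et al., 2026) divides this task between an explainer, which writes evidence, and a rating module, which turns the evidence into rating probabilities. The explainer is trained with GRPO (Shao et al., 2024). Its reward is the sigmoid of the log-likelihood of the observed rating, and the ratings from eight explanations are averaged at test time.

Ghari et al. motivate the reward with a Jensen bound, which relates the expected log-likelihood to the Kullback–Leibler (KL) divergence between the human distribution and the prediction averaged over explanations. However, GRPO does not maximize expected reward. It standardizes rewards within a group whose members are all scored against the same random rating. Explanations therefore compete separately for each possible rating, with one unit of probability to divide among these contests.

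This paper determines when that competition makes the average correct. The main contributions are:

- **Majority Collapse:** A strict majority eliminates every other rating. For $G\ge3$, the collapse is already almost complete just below one half, uniformly in $G$.
- **A Sharp Diversity Law:** When every rating has probability below one half, the equilibrium variance across explanations is $\Theta(1/G)$.
- **Exact Recovery:** In that same range, pairs recover the human distribution, and approximate equilibria recover it approximately. Ranks and label smoothing extend this to all distributions and group sizes.

## 2 Related Work

**GRPO with stochastic outcomes** Bereket and Leskovec (2025) show that standardization causes overconfidence for binary outcomes. The closest multiclass result is Proposition 2 of Ye et al. (2026): at a fixed policy and as $G\to\infty$, the update reweights outcomes by their inverse reward standard deviations. That result describes a single update. Tiwari (2026) studies the same weighting across tasks. Vojnovic and Yun (2025) relate groups of two to pairwise preferences. Gao et al. (2026) find tournament fixed points for group-dependent rewards, computing the standardized ones numerically for larger groups. Our results concern all equilibria of the standardized update at every finite group size.

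**Allocation games** Gross and Wagner (1950) found Colonel Blotto equilibria with uniform marginals, and Laslier (2002) interpreted them as proportional treatment of minorities. Our contribution for pairs is the link to GRPO, a stability inequality, and the resulting learning guarantee. For $G\ge3$, payoffs depend on standardized margins rather than on ranks, so Blotto theory does not apply.

Appendix D credits further ideas used in the proofs.

## 3 Rating-Guided Training as a Game

Fix an item and a frozen rating module. There are $K\ge3$ ratings, and $\Delta$ is the probability simplex on them, with vertices $\mathbf 1_r$. Human ratings follow $p\in\Delta$, with every $p_r>0$. Write
$$\gamma=1-2\max_r p_r .$$
An explanation $e$ elicits a prediction $q(e)\in\Delta$. Unless stated otherwise, every prediction can be elicited, so an explainer is a probability measure $\mu$ on $\Delta$. Its averaged prediction and its diversity are
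$$m=\mathbb E_\mu\, q,\qquad V=\mathbb E_\mu\|q-m\|^2,$$
where $\|\cdot\|$ is the Euclidean norm. When rating $r$ is observed, the reward is $\varphi(q_r)$, with
$$\varphi(x)=\operatorname{sigmoid}(\ln x)=\frac{x}{1+x}.$$

### 3.1 Advantages and Equilibria

Draw a group $q^1,\dots,q^G$ independently from $\mu$. Let $c^r\in\mathbb R^G$ be the vector $(\varphi(q^i_r))_i$ with its mean subtracted. Up to a constant factor, the GRPO advantages for rating $r$ are
$$z^r=\sqrt{\tfrac{G}{G-1}}\;\frac{c^r}{\|c^r\|},$$
with $0/0=0$. The expected advantage of a prediction $q$ is
$$A_\mu(q)=\sum_r p_r\,\mathbb E\big[z^r_1\mid q^1=q\big].$$
Advantages sum to zero in each group, so $\int A_\mu\,d\mu=0$. We call $\mu$ an **equilibrium** if $A_\mu\le0$ on $\Delta$, so that no explanation would be reinforced. In that case $A_\mu=0$ holds $\mu$-almost surely.

### 3.2 Learning from Groups

Equilibria always exist. If $p_1>1/2$, the only one predicts rating 1 with certainty (Theorem A.1). If $\gamma>0$, every equilibrium is random, and Theorem A.2 gives
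$$\frac{\gamma}{32K^4G}\le V\le\frac{C_K}{G}.$$
For large $G$, this variance comes from predictions far from $m$, which are drawn with probability of order $1/G$.

This randomness does not protect minority ratings. By Theorem A.3, $m\to\mathbf 1_1$ as $p_1$ rises to $1/2$ with the other probabilities bounded below, uniformly over $G\ge3$.

### 3.3 Learning from Pairs

For $G=2$, the advantage is $z_1^r=\operatorname{sign}(q_r^1-q_r^2)$. This is a Colonel Blotto game in which rating $r$ is a battlefield of value $p_r$. If $\gamma>0$, every equilibrium has $m=p$ (Theorem B.1). The KL term in the bound of Ghari et al. is then zero, and the slack in the bound is exactly $1-\ln2$.

The same game arises at any group size if $z_i^r$ is replaced by the **rank advantage**
$$\frac1{G-1}\sum_{j\ne i}\operatorname{sign}(q^i_r-q^j_r).$$
Theorem B.2 gives a learning guarantee for this rule with finitely many explanations and a KL penalty. Corollary B.3 removes majorities by adding uniform noise to the labels.

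## 4 Examples

Table 1 compares two items on a five-point scale:
$$p^{\rm I}=(.05,.10,.25,.40,.20),\qquad p^{\rm II}=(.40,.02,.02,.55,.01).$$

*Table 1: Mean rating at equilibrium, computed from closed forms.*

| Method | Item I | Item II |
|---|---|---|
| Human raters | 3.60 | 2.75 |
| Centering without standardization | 3.87 | 2.86 |
| GRPO with pairs | 3.60 | 4.00 |
| Ranks and smoothing, rescaled | **3.60** | **2.75** |

Majority collapse reverses the order of the two items. Dropping standardization leaves a different bias. The explainer then maximizes $\sum_rp_r\varphi(q_r)$, which gives $q_r=(b\sqrt{p_r}-1)_+$ for a normalizing constant $b$. Dropping the sigmoid as well gives the proper logarithmic score, whose optimum is $p$ but whose values are unbounded.

## 5 Conclusion

Under rating-guided GRPO, two is the only group size at which averaging over explanations recovers every human distribution whose probabilities are all below one half. Larger groups can almost erase ratings that together hold more than half of the probability. Rank advantages and label smoothing restore exact recovery.

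## A Analysis of Standardized Advantages

The first theorem locates the boundary between deterministic and random explainers.

**Theorem A.1.** *Let $G\ge2$.*

1. *An equilibrium exists. If $\gamma>0$, every coordinate $q_r$ has an atomless law in every equilibrium.*
2. *If $p_1>1/2$, the unique equilibrium is the point mass at $\mathbf 1_1$.*
3. *If $p_1>1/2$, take any finite set of explanations and any initial policy of full support. Under the flow $\dot\pi(e)=\pi(e)A_\pi(q(e))$, the mass on the maximizers of $q_1(e)$ tends to one.*

The next theorem measures the diversity and identifies its source.

**Theorem A.2.** *There is a constant $C_K$, depending only on $K$, such that every equilibrium, for every $p$ and $G\ge2$, satisfies*
$$\frac{\gamma}{32K^4G}\le V\le\frac{C_K}{G}.\tag{1}$$
*Moreover, if $0<\theta\le1/2$ and $G\ge C_K\theta^{-3}$, then*
$$\mathbb E_\mu\big[\|q-m\|^2\,\mathbb I\{\|q-m\|\le\theta\}\big]\le\frac{C_K\theta}{G}.\tag{2}$$

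Fix $\gamma>0$ and a sufficiently small $\theta$. Together, (1) and (2) give $\mu(\|q-m\|>\theta)=\Theta(1/G)$. A large group therefore contains a constant-order number of outliers on average. This structure allows the next result to hold uniformly in $G$.

**Theorem A.3.** *Let $p^*\in\Delta$ have positive entries and $p_1^*=1/2$. For every $\varepsilon>0$, there is a neighborhood of $p^*$ such that, for every $p$ in it and every $G\ge3$, every equilibrium has $m_1\ge1-\varepsilon$.*

Thus, as $p\to p^*$ with $\gamma>0$, the total variation error of $m$ tends to $1/2$ and $D_{\rm KL}(p\|m)\to\infty$. The proofs are in Appendices C.2–C.4.

## B Analysis of Pairs and Ranks

In this appendix, either $G=2$ or rank advantages are used. In both cases
$$A_\mu(q)=\sum_rp_r\,\mathbb E_{q'\sim\mu}\operatorname{sign}(q_r-q'_r).$$
Define $D(p,m)=1-\big(\sum_r\sqrt{p_rm_r}\big)^2$. By Cauchy–Schwarz, $D$ is at least the squared total variation distance.

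**Theorem B.1.** *If $\gamma>0$, every explainer $\mu$ satisfies*
$$D(p,m)\le\frac2\gamma\,\sup_qA_\mu(q).$$
*In every equilibrium, $m=p$ and $q_r$ is uniform on $[0,2p_r]$. Consequently, if $\bar q$ is the average of $n$ independent equilibrium predictions,*
$$\sum_rp_r\,\mathbb E\ln q_r=\sum_rp_r\ln p_r-(1-\ln2),\qquad \mathbb E\sum_r\frac{(\bar q_r-p_r)^2}{p_r}=\frac1{3n}.$$

Now let the set of explanations be finite, with an initial policy $\pi_0$ of full support. Assume there are $\delta\in(0,1)$ and $\kappa>0$ such that, for every $q\in\Delta$, the set
$$E_q=\{e:\ q_r(e)\ge(1-\delta)q_r\text{ for all }r\}$$
has $\pi_0(E_q)\ge\kappa$. For a step size $\eta>0$ and a KL coefficient $\beta\ge0$ with $\eta\beta\le1/2$, update
$$\pi_{t+1}(e)\propto\pi_t(e)^{1-\eta\beta}\,\pi_0(e)^{\eta\beta}\exp\big(\eta A_{\pi_t}(q(e))\big).\tag{3}$$

**Theorem B.2.** *If $\gamma>0$, the prediction $\bar m$ averaged over $\pi_0,\dots,\pi_{T-1}$ satisfies*
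$$D(p,\bar m)\le\frac2\gamma\left[\delta+\eta+\Big(\beta+\frac1{\eta T}\Big)\ln\frac1\kappa\right].$$

Choosing $\eta=\sqrt{\ln(1/\kappa)/T}$ makes the optimization error $O(T^{-1/2})$. The proofs are in Appendices C.5 and C.6.

**Corollary B.3.** *Let $p\in\Delta$ be arbitrary and $K/(2K-2)<\alpha<1$. With probability $\alpha$, replace each group's rating by a uniform one. Then every equilibrium has $m_r=(1-\alpha)p_r+\alpha/K$.*

Indeed, the smoothed probabilities are positive and below $1/2$, so Theorem B.1 applies. The map from $p$ to $m$ is invertible and preserves the order of mean ratings across items.

## C Proofs

Throughout, $C$ denotes constants depending only on $K$. We use $1/4\le\varphi'\le1$ and $-2\le\varphi''\le-1/4$ on $[0,1]$.

### C.1 Preliminaries

Fix $r$. Let $R_j=\varphi(q_r^j)$, let $\bar R$ be the mean of $R_2,\dots,R_G$, and put $S^2=\frac G{G-1}\sum_{j\ge2}(R_j-\bar R)^2$. If $q^1_r=x$ and $u=\varphi(x)-\bar R$, then $c_1^r=\frac{G-1}Gu$ and $\|c^r\|^2=\frac{G-1}G(u^2+S^2)$. Hence
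$$z_1^r=g(x):=\frac{u}{\sqrt{u^2+S^2}}.\tag{4}$$
Write $a_r(x)=\mathbb Eg(x)$, so that $A_\mu(q)=\sum_rp_ra_r(q_r)$.

The function $g$ is nondecreasing and takes values in $[-1,1]$. It jumps at $x$ only when all other members have $q^j_r=x$. Therefore $a_r(x\pm)=a_r(x)\pm J_r(x)$, where $J_r(x)=\mu(q_r=x)^{G-1}$.

If $q_s>0$, obtain $q^{s,\delta}$ from $q$ by moving $\delta$ from coordinate $s$ to each other coordinate. Then
$$\lim_{\delta\downarrow0}A_\mu(q^{s,\delta})=A_\mu(q)+\sum_{r\ne s}p_rJ_r(q_r)-p_sJ_s(q_s).\tag{5}$$
Since $q_s=1$ forces $q_r=0$, we also have $J_r(0)\ge J_s(1)$ for $r\ne s$.

Next, let $Y_r=\|c^1\|+\langle c^r/\|c^r\|,c^1\rangle\ge0$. By exchangeability, $\int A_\mu\varphi(q_1)\,d\mu=G^{-1}\sum_rp_r\mathbb E\langle z^r,c^1\rangle$. This gives
$$\sqrt{G(G-1)}\int A_\mu\,\varphi(q_1)\,d\mu=(2p_1-1)\,\mathbb E\|c^1\|+\sum_{r\ne1}p_r\,\mathbb EY_r.\tag{6}$$
The left side vanishes at equilibrium.

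**Lemma C.1.** *Suppose $q\in\Delta$ and positive numbers $J_1,\dots,J_K$ satisfy*
$$\sum_{r\ne s}p_rJ_r\le p_sJ_s\quad\text{whenever }q_s>0.\tag{7}$$
*Then $q$ is a vertex $\mathbf 1_s$. If also $J_r\ge J_s$ for all $r$, then $p_s\ge1/2$.*

*Proof.* Adding (7) for two positive coordinates $s,s'$ would give $\sum_{r\ne s,s'}p_rJ_r\le0$, which is impossible for $K\ge3$. The last claim follows from $(1-p_s)J_s\le p_sJ_s$. ∎

**Lemma C.2.** *Let $\mu$ be an equilibrium. For $\mu$-almost every $q$, if some $J_r(q_r)>0$, then $q=\mathbf 1_s$ with $p_s\ge1/2$.*

*Proof.* Almost every $q$ has $A_\mu(q)=0$, so (5) gives (7) with $J_r=J_r(q_r)$. If some $J_r$ is positive, (7) forces $J_s>0$ at every positive coordinate. Each coordinate of $q$ is thus zero or an atom of its marginal. There are countably many such points, so almost every one of them is an atom of $\mu$. At an atom all $J_r$ are positive, and Lemma C.1 applies. ∎

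**Lemma C.3.** *A line in $\mathbb R^K$ contains at most two points $(\varphi(q_r))_r$ with $q\in\Delta$.*

*Proof.* The function $t\mapsto\sum_r\varphi^{-1}(t_r)$ is strictly convex on $[0,1/2]^K$ and equals one at every such point. ∎

For $\epsilon\ge0$, the *$\epsilon$-game* adds $\epsilon$ to the denominator of (4). The denominator is common to the group, so advantages still sum to zero.

**Lemma C.4.** *Fix $G$. Let $p^{(n)}\to p$ with $\max_rp_r\le1/2$, and let $\epsilon_n\to0$. If $\mu_n$ is an equilibrium of the $\epsilon_n$-game for $p^{(n)}$ and $\mu_n\to\mu$ weakly, then $\mu$ is an equilibrium for $p$.*

*Proof.* Call $q$ generic if every $J_r(q_r)$, computed under $\mu$, is zero. At a generic $q$, the denominator of (4) is almost surely positive under $\mu$. Weak convergence and boundedness then give $A_\mu(q)\le0$.

For arbitrary $q$, choose $s$ with $q_s>0$ and $p_sJ_s(q_s)\le\sum_{r\ne s}p_rJ_r(q_r)$. If $q$ has at least two positive coordinates, one minimizing $p_sJ_s(q_s)$ works. If $q=\mathbf 1_s$, use $p_s\le1/2$ and $J_r(0)\ge J_s(1)$. The point $q^{s,\delta}$ is generic for all but countably many small $\delta$, so (5) gives $A_\mu(q)\le0$. ∎

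### C.2 Proof of Theorem A.1

Suppose $\max_rp_r\le1/2$. We use the following case of Fan's (1972) inequality. Let $X$ be a compact convex subset of a Hausdorff topological vector space. If $f:X^2\to\mathbb R$ is continuous, affine in its second argument, and zero on the diagonal, then $f(\mu,\cdot)\le0$ for some $\mu$.

In the $\epsilon$-game with $\epsilon>0$, this applies to $f(\mu,\nu)=\int A_\mu\,d\nu$ and yields an equilibrium. Letting $\epsilon\to0$, compactness and Lemma C.4 give an equilibrium of the original game. Lemma C.2 gives atomlessness when $\gamma>0$.

Suppose $p_1>1/2$. Against the point mass at $\mathbf 1_1$, any other prediction has advantage at most $1-2p_1<0$, so this point mass is an equilibrium. In any equilibrium, (6) forces $\mathbb E\|c^1\|=0$, so $q_1$ is almost surely constant. If the constant were below one, then $A_\mu(\mathbf 1_1)\ge2p_1-1>0$. This proves parts 1 and 2.

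Along the flow, let $M(t)=\mathbb E_\pi\varphi(q_1)$. By (6), $\dot M$ is at least a positive multiple of $\mathbb E\|c^1\|$. Thus $M$ converges and $\mathbb E\|c^1\|$ is integrable in time. The latter is a polynomial in $\pi$, so it is Lipschitz in time and tends to zero. The policy therefore concentrates on explanations with $\varphi(q_1(e))=M(\infty)$.

An explanation with a larger value would have $\liminf_tA_\pi(q(e))\ge2p_1-1$. Its probability would grow without bound, which is impossible. This proves part 3. ∎

### C.3 Proof of Theorem A.2

**Lower bound.** Choose $s$ with $m_s\ge1/K$, and put $d=m_s/(K-1)\ge K^{-2}$. Consider the prediction with $q_s=0$ and $q_r=m_r+d$ for $r\ne s$.

Fix $r\ne s$ and let $b=\varphi(m_r+d)-\varphi(m_r)\ge d/4$. By (4), $g(q_r)$ is the cosine of the angle between $(u,S)$ and $(b,0)$. The corresponding unit vectors are at distance at most $2\|(u-b,S)\|/b$. Hence
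$$1-g(q_r)\le\frac{2\big[(\bar R-\varphi(m_r))^2+S^2\big]}{b^2}\le\frac{2G}{(G-1)b^2}\sum_{j\ge2}\big(R_j-\varphi(m_r)\big)^2.$$
This also holds when $(u,S)=0$. Taking expectations gives $a_r(q_r)\ge1-32K^4GV$. Since $a_s\ge-1$, we obtain $0\ge A_\mu(q)\ge\gamma-32K^4GV$.

**A contraction inequality.** The upper bounds rest on the fact that a large reward spread makes $g$ concave. Two predictions then gain by moving toward each other.

Since $V\le1$, we may assume $G\ge3$. We treat two cases together:

- *Global:* $B=\Delta$ and $h=1$.
- *Local:* $B=\{q\in\Delta:\|q-m\|\le\theta\}$ and $h=2\theta$.

For independent $q,q'\sim\mu$ and $r\ne s$, define
$$Q_B=\mathbb E\big[\|q-q'\|^2\,\mathbb I\{q,q'\in B\}\big],\qquad W=\min\{(q'_r-q_r)_+,(q_s-q'_s)_+\}\,\mathbb I\{q,q'\in B\}.$$
The entries of $q'-q$ sum to zero, so its largest and smallest entries both have absolute value at least $\|q-q'\|/(2K)$. We can therefore fix $r,s$ with $\mathbb EW^2\ge Q_B/(4K^4)$. Put
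$$k=\lfloor(G-1)/2\rfloor\ge G/4,\qquad L=k\,\mathbb EW^2\ge\frac{GQ_B}{16K^4},\qquad\tau=\operatorname{ess\,sup}W\le h.$$

Suppose $L\ge1536h$. Choose $q,q'\in B$ with $A_\mu(q)=A_\mu(q')=0$ and $W>\tau/2$, and let $\delta=\tau/4$. Replace them by
$$q+\delta(\mathbf 1_r-\mathbf 1_s),\qquad q'-\delta(\mathbf 1_r-\mathbf 1_s).$$
Both points lie in $\Delta$, and their total advantage is at most zero. So for some $j\in\{r,s\}$, writing $x<x'$ for the values $q_j,q'_j$ and $g$ for the function (4) of rating $j$,
$$\mathbb E\big[g(x+\delta)+g(x'-\delta)-g(x)-g(x')\big]\le0.\tag{8}$$
Here $x'-x\ge2\delta$, and the integrand is always at least $-2$.

Form $k$ disjoint pairs from members $2,\dots,G$. They give independent copies $W_i$ of $W$, and $S^2\ge\sum_iW_i^2/32$. By the multiplicative Chernoff bound,
$$\Pr(S^2<24h)\le\Pr\Big(\sum_iW_i^2\le L/2\Big)\le e^{-L/(8\tau^2)}\le\frac{128\tau^4}{L^2}\le\frac18.$$
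Let $\zeta$ be the probability that $|u|>h$ somewhere on $[x,x']$. Outside these two bad events, on $[x,x']$,
$$g''=\frac{S^2}{(u^2+S^2)^{3/2}}\left(\varphi''-\frac{3u\varphi'^2}{u^2+S^2}\right)\le-\frac1{9S},$$
because $3|u|/S^2\le1/8$ and $u^2/S^2\le1/24$. The integrand in (8) is then at least $\delta^2/(9S)$.

Also $\mathbb ES^2\le GV$, so $\Pr(S>2\sqrt{GV})\le1/4$. If $\zeta\le1/8$, then with probability at least $1/2$ neither bad event occurs and $S\le2\sqrt{GV}$. Dividing (8) by $\tau^2$ gives
$$\frac1{576\sqrt{GV}}\le\frac{256\tau^2}{L^2}+\frac{2\zeta}{\tau^2}.\tag{9}$$

**Global case.** Here $\zeta=0$, $\tau\le1$, and $L\ge GV/(8K^4)$. Either $L<1536$, or (9) gives $L^2\le C\sqrt{GV}$. Both alternatives imply $GV\le C$, which proves (1).

**Local case.** Taylor's theorem gives $|\mathbb E\varphi(q_j)-\varphi(m_j)|\le V$. By (1),
$$\mathbb E\big(\bar R-\varphi(m_j)\big)^2\le\frac V{G-1}+V^2\le\frac C{G^2}.\tag{10}$$
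Hence $\zeta\le C/(G\theta)^2$. If $L\ge1536h$, then $\tau^2\ge L/k\ge\theta/G$, so $\zeta/\tau^2\le C/(G\theta^3)$.

By (1), the left side of (9) is bounded below by a positive constant. Once $G\theta^3$ is large enough, (9) therefore gives $L\le C\tau\le C\theta$. The bound $L\le C\theta$ is immediate if $L<1536h$. In both cases $Q_B\le C\theta/G$. Finally,
$$Q_B=2\mu(B)\,\mathbb E\big[\|q-m\|^2\mathbb I_B\big]-2\big\|\mathbb E[(q-m)\mathbb I_{B^c}]\big\|^2.$$
The last norm is at most $V/\theta$, and $\mu(B)\ge1-V/\theta^2\ge1/2$. This proves (2). ∎

### C.4 Proof of Theorem A.3

Let $p^{(n)}\to p^*$ and $G_n\ge3$, and let $\mu_n$ be equilibria whose means $m^{(n)}$ converge to some $m$. It suffices to prove $m=\mathbf 1_1$. After passing to a subsequence, $G_n$ is constant or tends to infinity. Note that $p_s^*<1/2$ for $s\ne1$.

**Constant group size.** By Lemma C.4, a weak limit $\mu$ is an equilibrium for $p^*$. By (6), every $Y_r$ with $r\ne1$ vanishes almost surely. Whenever $c^1\ne0$, each $c^r$ is thus a multiple of $c^1$, so the members' reward vectors lie on a line. By Lemma C.3, the group then has at most two distinct members.

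Since $G\ge3$, the law of $q_1$ has at most two support points. Thus $J_1(q_1)>0$ almost surely, and Lemma C.2 gives $q=\mathbf 1_1$ almost surely.

**Growing group size.** The proof has three steps.

*Step 1: the outliers converge to a Poisson process.* By (1), the measures $G_n\mu_n$ are bounded on compact subsets of $\Delta\setminus\{m\}$. Along a subsequence they converge vaguely there to a locally finite measure $\Lambda$, with $\int\|q-m\|^2d\Lambda\le C$.

The basic Poisson limit theorem (Resnick, 2007, Theorem 5.3) states that, under this vague convergence, the point process of $G_n$ independent draws converges in law to a Poisson process $N$ with intensity $\Lambda$. Put $U(q)=(\varphi(q_r)-\varphi(m_r))_r$. We claim that
$$\big(\langle c^r,c^s\rangle\big)_{r,s}\ \Longrightarrow\ \Gamma:=\sum_{q\in N}U(q)U(q)^\top.\tag{11}$$

By the calculation in (10), centering at $\varphi(m_r^{(n)})$ instead of at the group mean changes each entry by $O(1/G_n)$ in $L^1$. By (2), members within distance $\theta$ of $m^{(n)}$ then contribute at most $C\theta$ in $L^1$ for large $n$. For all but countably many $\theta$, the remaining sum converges in law to the corresponding sum over $N$. Letting $\theta\downarrow0$ proves (11). The same argument applies to members $2,\dots,G_n$.

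*Step 2: the limit satisfies (7).* For $x\ne m_r$ and $u=\varphi(x)-\varphi(m_r)$, equations (4), (10), and (11) give
$$a_r(x)\longrightarrow\mathbb E\frac{u}{\sqrt{u^2+\Gamma_{rr}}}.$$
As $x\to m_r$ from above or below, this limit tends to $\pm J_r$, where
$$J_r:=\Pr(\Gamma_{rr}=0)=\exp\big(-\Lambda\{q_r\ne m_r\}\big).$$
Apply the equilibrium inequality at $m^{s,\delta}$, let $n\to\infty$, and then let $\delta\downarrow0$. This gives (7) for $m$ and $p^*$.

*Step 3: the limit is the vertex.* We have $\mathbb E\|c^r\|^2\le G_nV\le C$. Equation (6) therefore gives $\mathbb EY_r\to0$ for $r\ne1$, and so
$$\|c^r\|Y_r=\|c^r\|\|c^1\|+\langle c^r,c^1\rangle\longrightarrow0$$
in probability. Hence $\Gamma_{1r}=-\sqrt{\Gamma_{11}\Gamma_{rr}}$ almost surely. Whenever $\Gamma_{11}>0$, equality in Cauchy–Schwarz places all $U(q)$ with $q\in N$ on one line through $U(m)=0$. By Lemma C.3, all points of $N$ then coincide.

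Counts of $N$ in disjoint sets are independent, so only two cases are possible.

- $\Lambda\{q_1\ne m_1\}=0$. Then $J_1=1$. If $m_s>0$ for some $s\ne1$, (7) would give $1/2\le p_s^*$. Hence $m=\mathbf 1_1$.
- $\Lambda$ is a finite multiple of a point mass. Then all $J_r$ are positive, and Lemma C.1 gives $m=\mathbf 1_s$. For $r\ne s$ we have $\{q_r\ne0\}\subseteq\{q_s\ne1\}$, so $J_r\ge J_s$. The lemma now gives $p_s^*\ge1/2$, so $s=1$. ∎

### C.5 Proof of Theorem B.1

We use the Gross–Wagner strategies. For $y\in\Delta$ with $0<y_r\le1/2$, take the side vectors $v_r$ of a closed planar polygon with $\|v_r\|=y_r$. If all $y_r<1/2$, take the polygon to be nondegenerate. Let $\xi$ be uniform on the unit sphere of $\mathbb R^3$, and let $\nu_y$ be the law of
$$q_r=y_r+\langle v_r,\xi\rangle.$$
These coordinates sum to one. By Archimedes' theorem, $q_r$ is uniform on $[0,2y_r]$. Hence, for every $\mu$,
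$$\int A_\mu\,d\nu_y=1-\sum_rp_r\,\mathbb E_\mu\min\{q_r/y_r,2\}\ \ge\ 1-\sum_r\frac{p_rm_r}{y_r}.\tag{12}$$

Let $y^*\in\Delta$ be proportional to $(\sqrt{p_rm_r})_r$, and set $y=(1-\gamma/2)p+(\gamma/2)y^*$. Then $0<y_r\le1/2$. The convex function $y\mapsto\sum_{r:m_r>0}p_rm_r/y_r$ equals $1$ at $p$ and $1-D(p,m)$ at $y^*$. Therefore
$$1-\sum_r\frac{p_rm_r}{y_r}\ge\frac\gamma2D(p,m).\tag{13}$$
Combining (12) and (13) proves the inequality, and shows that $m=p$ at equilibrium.

Let $\mu$ be an equilibrium with marginal distribution functions $F_r$. They are continuous by Theorem A.1, and $A_\mu(q)=2\sum_rp_rF_r(q_r)-1$. With $y=p$, (12) must be an equality. Thus $q_r\le2p_r$ holds $\mu$-almost surely, and $A_\mu=0$ on the support of $\nu_p$.

Fix $r$ and choose $s$ with $v_s$ not parallel to $v_r$. On the support of $\nu_p$, the pair $(q_r,q_s)$ fills an ellipse whose interior projects onto $(0,2p_r)$. Suppose $(x,x')$ and $(x+\delta,x'-\delta)$ lie in this interior. Both come from maximizers of $A_\mu$. Moving $\delta$ from $s$ to $r$ at the first, and from $r$ to $s$ at the second, gives opposite inequalities. Hence
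$$p_r\big[F_r(x+\delta)-F_r(x)\big]=p_s\big[F_s(x')-F_s(x'-\delta)\big].$$
Small increments of $F_r$ are thus locally independent of $x$. By continuity, $F_r$ is affine on $[0,2p_r]$, so $q_r$ is uniform there. The final identities follow from $\mathbb E\ln q_r=\ln(2p_r)-1$ and $\operatorname{Var}q_r=p_r^2/3$. ∎

### C.6 Proof of Theorem B.2

Write $A_t(e)=A_{\pi_t}(q(e))$, and let $Z_t$ be the normalizer in (3). We have $|A_t|\le1$ and $\mathbb E_{\pi_t}A_t=0$. Hölder's inequality and Hoeffding's lemma give
$$Z_t\le\big(\mathbb E_{\pi_t}e^{\eta A_t/(1-\eta\beta)}\big)^{1-\eta\beta}\le e^{\eta^2}.$$
For any policy $\nu$,
$$D_{\rm KL}(\nu\|\pi_{t+1})=(1-\eta\beta)D_{\rm KL}(\nu\|\pi_t)+\eta\beta D_{\rm KL}(\nu\|\pi_0)-\eta\,\mathbb E_\nu A_t+\ln Z_t.$$
Summing over $t$ yields
$$\frac1T\sum_{t<T}\mathbb E_\nu A_t\le\eta+\Big(\beta+\frac1{\eta T}\Big)D_{\rm KL}(\nu\|\pi_0).\tag{14}$$

Choose $y$ as in (13), with $\bar m$ in place of $m$. Define $\nu$ by drawing $q\sim\nu_y$ and then $e\sim\pi_0(\cdot\mid E_q)$. Then $\nu\le\pi_0/\kappa$, so the right side of (14) is at most
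$$\rho:=\eta+\Big(\beta+\frac1{\eta T}\Big)\ln\frac1\kappa.$$
Since $q_r(e)\ge(1-\delta)q_r$, the calculation in (12) bounds the left side of (14) below by
$$1-\frac1{1-\delta}\sum_r\frac{p_r\bar m_r}{y_r}.$$
Hence $1-\sum_rp_r\bar m_r/y_r\le\delta+\rho$, and (13) completes the proof. ∎

## D Supplementary Related Works

**Competitive prediction** The step behind (12) is the uniform-randomization argument of Bell and Cover (1980). Here the randomization must stay inside the simplex, which produces the threshold at one half. Myerson (1993) and Boix-Adserà et al. (2020) study allocation games with several players and rank-based prizes. Frongillo et al. (2026) show that large forecasting contests approximately reproduce the outcome distribution.

**Proof techniques** Roberson (2006) proved uniqueness of Blotto marginals for equal battlefield values, and Schwartz et al. (2014) treat unequal values. We include a proof for our case to keep the paper self-contained. The treatment of ties in Lemma C.4 follows the idea of Dasgupta and Maskin (1986). Inequality (14) is the multiplicative-weights argument of Freund and Schapire (1999), with a geometric mixture as in Munos et al. (2024).

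## E Limitations

First, the analysis concerns expected advantages for one item and a frozen rating module. It omits clipping and parameter sharing across items. Apart from Theorem A.1(3), it requires explanations that can elicit all predictions, at least approximately. No language models were trained, and a short run that stays near its initial policy need not approach these equilibria.

Second, for standardized advantages with $G\ge3$ and $\gamma>0$, we give no closed form for the equilibria and do not prove that training converges. Theorem A.3 is uniform in $G$ but does not quantify its neighborhood.

Third, Theorem B.2 concerns averaged iterates. Undoing the label smoothing of Corollary B.3 also multiplies the sampling variance by $(1-\alpha)^{-2}$.
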